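\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sel}{sel}

\title{One Deep Network for All Power Diagrams:\\ A Sharp Depth--Width Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A deep network (DN) with max-affine layers subdivides its input space by power diagrams, and a forward pass locates an input among exponentially many regions. We determine the depth and width that a DN needs for its partition to refine an \emph{arbitrary} power diagram in $\R^D$ with $b$-bit integer parameters and any number of cells. For every width $W\ge (b(D+1)^{D^2})^{C}$, where $C$ is an absolute constant, the worst-case depth is $\Theta(1+Db/\log W)$, again with absolute constants. The lower bound holds for one explicit diagram. The upper bound is attained by a single ReLU network that refines all such diagrams at once, exactly and on the whole of $\R^D$. In particular, at depth $L$ and high precision the optimal width is $2^{\Theta(Db/L)}$. By contrast, computing the max-affine function of a diagram can take $2^{\Omega(Db)}$ units at any depth. A second construction refines all the diagrams with a number of units polynomial in $D$ and $b$.
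\end{abstract}

\section{Introduction}

Most deep networks (DNs) are built from affine maps and piecewise affine nonlinearities. Such a network produces two things from an input: an output value, and a code that records which piece of each nonlinearity was used. The code partitions the input space into convex regions. Much more is known about the functions that a small DN can compute than about the distinctions that its partition can draw.

Balestriero, Cosentino, Aazhang and Baraniuk \cite{BCAB} showed that the partition of a layer is a \emph{power diagram} (PD), and that successive layers subdivide it by further PDs. They also observed \cite[Section 5.2]{BCAB} that a layer finds the cell of an input at a cost logarithmic in the number of possible cells, and they contrasted this with an exhaustive search in an arbitrary PD or hierarchy of PDs. \emph{How far does this economy extend to diagrams that do not come from a network?}

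Earlier work bounds the number of regions of a DN \cite{MPCB,Tel,RPKGS} or constructs networks for a given piecewise affine function \cite{ABMM,HS}. Most recently, \cite{VEF} and the related work discussed there turn a Boolean circuit for linear optimization into a polynomial-size circuit that is exact on all real inputs. This needs an efficient algorithm for the diagram at hand, which a general diagram does not have. In computational geometry, a point can be located among all hyperplanes with small integer coefficients by a linear decision tree of polynomial depth \cite{MadH,Mei,KLM,EHKS}, but the tree has exponentially many nodes. Frank and Tardos \cite{FT} compute in polynomial time a short integer vector that lies on the same side of all these hyperplanes as a given rational vector. To our knowledge, no matching bounds on depth and width were known for refining a general PD.

In this paper we obtain such bounds from the geometry of numbers. An input on a wall of an integer PD satisfies a small integer relation. A network that finds this relation acquires a region boundary along the wall, and it does not need to know which diagram the wall belongs to.

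Our contributions are as follows.
\begin{enumerate}
\item We exhibit a PD with $b$-bit parameters that forces depth $\Omega(Db/\log W)$ on any ReLU network of width $W$ that refines it (Section~\ref{sec:lower}).
\item We construct one ReLU network of width $W$ and depth $O(1+Db/\log W)$ that refines every PD with $b$-bit parameters, for all $W$ above a threshold that is polynomial in $b$ for fixed $D$ (Sections~\ref{sec:walls}--\ref{sec:law}). This is the main result.
\item We give a network with the same refinement property and $(2Db)^{O(1)}$ units, and we extend both constructions to PD subdivisions (Section~\ref{sec:more}).
\end{enumerate}
The proofs are in the appendix. Logarithms are to base $2$, and all implied constants are absolute.

\section{Background on Deep Networks and Their Partitions}

A \emph{max-affine unit} with $R$ pieces outputs the largest of $R$ affine functions of the previous layer. A DN of \emph{depth} $L$ and \emph{width} $W$ is a composition of $L$ layers, each with at most $W$ such units, applied to $x\in\R^D$. A \emph{ReLU network} uses only units $[v]_+=\max(0,v)$, where $v$ is called the \emph{pre-activation}. The weights are arbitrary real numbers.

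The \emph{code} of $x$ lists the maximizing piece of every unit, with ties going to the first piece. For a ReLU it records whether $v>0$. The inputs with a given code form a convex set defined by finitely many linear inequalities. The closures of those sets that have nonempty interior are the \emph{regions} of the DN. They cover $\R^D$, and the code is constant on the interior of each.

\section{Background on Power Diagrams and Lattice Points}

A PD with centroids $\mu_i$ and radii ${\rm rad}_i$ assigns $x$ to the indices that minimize $\|x-\mu_i\|^2-{\rm rad}_i$ \cite{Aur}. Write ${\rm rad}_i=2\beta_i+\|\mu_i\|^2$. Then cell $i$ is the closed set on which $\ip{\mu_i}{x}+\beta_i$ is largest.

\begin{defn}
Let $b\ge1$ be an integer. A PD has \textbf{precision} $b$ if the $(\mu_i,\beta_i)$ are distinct integer vectors with entries in $[-2^b,2^b]$. A DN \textbf{refines} a PD if each of its regions lies in a cell. It is \textbf{$b$-universal} if it refines every PD of precision $b$ in $\R^D$.
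\end{defn}

A PD of precision $b$ can have $2^{\Theta(Db)}$ cells, and there are doubly exponentially many such diagrams.

Let $K\subset\R^r$ be a convex body symmetric about the origin, and let $\|\cdot\|_K$ be the norm with unit ball $K$. The \emph{successive minimum} $\lambda_i(K)$ is the least $\lambda$ such that $\lambda K$ contains $i$ linearly independent integer vectors. Put
\[
N(K)=|K\cap\Z^r|,\qquad \Pi(K)=\prod_{i=1}^r\max\{1,1/\lambda_i(K)\}.
\]
The quantity $\Pi$ is monotone under inclusion, and $\Pi(\rho K)\le\rho^r\Pi(K)$ for $\rho\ge1$. We use the following consequences of classical theorems.

\begin{lemma}\label{lem:lattice}
Let $r\le n$.
\begin{enumerate}
\item[(i)] $n^{-n}\Pi(K)\le N(K)\le 6^n\Pi(K)$.
\item[(ii)] If $K\subset B$ are symmetric convex bodies and $0<\rho\le1$, then $\Pi(\rho K)/\Pi(\rho B)\ge\Pi(K)/\Pi(B)$.
\item[(iii)] Let $s_1,\dots,s_p\in\Z^r$ be linearly independent, and let $c\in K\cap\Z^r$ be a nonzero vector in their span. Then a nonzero multiple of $c$ equals $\sum_i c_i's_i$ with integers $c_i'$ such that
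\[
|c_i'|\le p!\,\frac{\prod_{j\ne i}\|s_j\|_K}{\lambda_1(K)\cdots\lambda_p(K)}.
\]
\end{enumerate}
\end{lemma}

\section{Depth Needed for a Single Power Diagram}\label{sec:lower}

Spreading the digits of $i$ and $i^2$ over the coordinates of the $i$th centroid gives a diagram in which one line crosses exponentially many cells. The standard count of pieces along a line \cite{Tel,RPKGS} then yields the following bound.

\begin{thm}\label{thm:lower}
For all $D,b\ge1$ there is a PD of precision $b$ in $\R^D$ such that every DN that refines it, with depth $L$, width $W$ and at most $R$ pieces per unit, satisfies
\[
L\log\big(1+W(R-1)\big)\ge Db/4 .
\]
\end{thm}

The obvious way to refine a PD is to compute its max-affine function. This cannot match Theorem~\ref{thm:lower}.

\begin{prop}\label{prop:function}
If $Db$ is large enough, there is a PD of precision $b$ such that every ReLU network with an affine readout that computes $\max_i(\ip{\mu_i}{x}+\beta_i)$ has $2^{\Omega(Db)}$ units, whatever its depth.
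\end{prop}

A deep network that meets Theorem~\ref{thm:lower} is therefore too small to store the diagram that it refines.

\section{A Deep Network for All Power Diagrams}

We proceed in three steps. We reduce universality to finding integer relations (Section~\ref{sec:walls}), show how continuous units can take discrete decisions (Section~\ref{sec:tests}), and shrink the set of candidate relations by a factor $W^{\Omega(1)}$ in a constant number of layers (Section~\ref{sec:box}).

\subsection{Walls as Integer Relations}\label{sec:walls}

Let $n=D+1$ and $\bar x=(x,1)\in\R^n$. A \emph{wall} is a nonempty set $H_a=\{x:\ip{a}{\bar x}=0\}$ with $a\in\Z^n\setminus\{0\}$ and $\|a\|_\infty\le2^{b+1}$. A point $x\in H_a$ is \emph{generic} if every integer vector orthogonal to $\bar x$ is a scalar multiple of $a$.

\begin{lemma}\label{lem:walls}
A DN is $b$-universal if and only if no wall meets the interior of a region. For a ReLU network the following condition is sufficient: for every wall $H_a$ and every generic $x\in H_a$, some pre-activation agrees near $x$ with a nonzero multiple of the function $\ip{a}{\bar x}$.
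\end{lemma}

A generic point can be arbitrarily close to other walls, so the network must work without any margin.

\subsection{Discrete Decisions with Continuous Units}\label{sec:tests}

\begin{defn}
A \textbf{test circuit} is an acyclic circuit with input $\bar x$, built from linear combinations without constant terms, ReLU gates and test gates. A test gate has inputs $(v,t)$, where $t$ is a sum of ReLU outputs. It outputs $0$ (outcome $0$) or $t$ (outcome $1$). If $t>0$, the outcome must be $0$ when $v\le0$ and $1$ when $v\ge t$, and it is arbitrary otherwise. A \textbf{run} is any evaluation that obeys these rules.
\end{defn}

Linear combinations do not count toward size or depth. We replace each test by the ramp
\begin{equation}\label{eq:ramp}
[\Gamma v-t]_+-[\Gamma v-2t]_+ .
\end{equation}
Every fixed gain $\Gamma$ fails on some inputs, but a few gains cannot all fail on the same input. Shifted copies are used for a similar purpose in \cite{LSYZ}.

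\begin{lemma}\label{lem:tests}
For every test circuit there are gains $\Gamma_1,\dots,\Gamma_{n^2+1}$ with the following property. Let copy $s$ be the circuit in which every test is replaced by (\ref{eq:ramp}) with $\Gamma=\Gamma_s$. For each $x$, some copy performs a run at $x$, and in that copy every test with $t>0$ at $x$ keeps its outcome on a neighborhood of $x$.
\end{lemma}

We store a bit $\beta$ \emph{at scale $t>0$} as the number $t\beta$. Negation is $t-t\beta$. If $\sigma$ is a sum of bits at scale $t$ and $\theta$ is an integer, then $[\sigma-(\theta-1)t]_+-[\sigma-\theta t]_+$ is the bit that says whether at least $\theta$ of them are set. Threshold circuits can thus be evaluated at any scale. A bit can also \emph{select} a real signal:
\begin{equation}\label{eq:sel}
\sel(v,\beta)=[v+\Lambda t\beta]_+-[v-\Lambda t\beta]_+-\Lambda t\beta .
\end{equation}
This equals $0$ if $\beta=0$, and it equals $v$ if $\beta=1$ and $|v|<\Lambda t$. We always choose the constant $\Lambda$ so that this strict inequality holds for selected signals. Taking $v=t'$ moves a bit to a new scale $t'<\Lambda t$, however small $t'$ is. Running Boolean computations inside a network with real inputs is not a new idea; see \cite{BHLM,VEF}.

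These operations are stable in the following sense. Consider the copy given by Lemma~\ref{lem:tests}, up to a gate before which all scales are positive at $x$. By continuity and induction along the circuit, all bits keep their Boolean values near $x$ and all selections remain valid. Hence:
\begin{quote}
$(\ast)$ A signal in this part of the circuit that is obtained from $\bar x$ by selections and linear combinations is one fixed linear function of $\bar x$ near $x$.
\end{quote}

\subsection{Box Reduction}\label{sec:box}

Fix a wall $H_a$ and a generic point $x\in H_a$. The circuit will not depend on either. Let $E=n(b+1)$.

\begin{defn}
A \textbf{state} consists of a scale $t>0$, a vector $y\in\R^r$ with $1\le r\le n$, and sides $h_1,\dots,h_r\in\{1,2,4,\dots,2^E\}$ such that:
\begin{enumerate}
\item[(a)] $\|y\|_\infty\le32t$, and $y=A\bar x$ is obtained by selections and linear combinations, where $A$ is an integer matrix of rank $r$;
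\item[(b)] the box $B=\prod_j[-h_j,h_j]$ contains a nonzero integer vector $c^*$ with $\ip{c^*}{y}=0$.
\end{enumerate}
We set $y_j=h_j=0$ for $r<j\le n$. Each $h_j$ is stored at scale $t$, with one indicator bit for each possible value.
\end{defn}

The initial state is $t=\|\bar x\|_1$, $y=\bar x$ and $h_j=2^{b+1}$, with $c^*=a$. In every state $\Pi(B)=h_1\cdots h_r\ge1$, and initially $\Pi(B)=2^E$.

\begin{prop}\label{prop:round}
There is an absolute constant $C_0$ such that, for every integer $k\ge C_0(n^2\log n+\log b)$, there is a block of a test circuit with depth $O(1)$ and size $2^{O(k)}$ that does one of the following on every state and in every run.
\begin{enumerate}
\item[(i)] It forms $\ip{c}{y}$, by selections at scale $t$ and linear combinations, for some nonzero $c\in\Z^r$ with $\ip{c}{y}=0$, and feeds this signal to a ReLU.
\item[(ii)] It outputs a state whose box $B'$ satisfies $\Pi(B')\le2^{-k/2}\Pi(B)$.
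\end{enumerate}
\end{prop}

The block samples integer vectors from $B$ and finds a slab $|\ip{c}{y}|\le\tau$ that contains a fraction $2^{-\Theta(k)}$ of them. Samples from scaled copies of $B$ then reveal the successive minima of the part of $B$ in this slab, and the corresponding vectors become the new coordinate directions. The sampling follows the use of $\varepsilon$-nets in point location \cite{HW,Mei}. Enclosing the lattice points of a convex body in a box is the idea behind discrete John theorems \cite{TV}.

Two features make the count of layers optimal. The candidates are put back into a box after each step, so one hardwired table of samples serves every input, whereas a decision tree stores a new sample at each node. Also, $\tau$ can be smaller than $t$ by an unbounded factor, so inputs that are very close to many walls cost no extra steps.

\subsection{The Depth--Width Law}\label{sec:law}

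Iterating Proposition~\ref{prop:round} gives the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $D,b\ge1$ and all $W\ge(b(D+1)^{D^2})^C$, there is a $b$-universal ReLU network on $\R^D$ of width $W$ and depth at most
\[
C\Big(1+\frac{Db}{\log W}\Big).
\]
\end{thm}

By Theorem~\ref{thm:lower} this is optimal up to the constant. Refining all diagrams at once thus takes the same depth, up to a constant factor, as refining the hardest single one.

\begin{cor}\label{cor:width}
For all $D,L\ge1$ and all $b$ large enough in terms of $D$ and $L$, the least width of a $b$-universal ReLU network of depth at most $L$ is $2^{\Theta(Db/L)}$.
\end{cor}

\subsection{High Dimension and Power Diagram Subdivisions}\label{sec:more}

The width threshold in Theorem~\ref{thm:main} grows quickly with $D$. If optimal depth is not required, sampling can be replaced by the classical use of lattice reduction to find integer relations \cite{LLL,HJLS}. The resulting construction is closer in spirit to \cite{FT,VEF}.

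\begin{thm}\label{thm:poly}
For all $D,b\ge1$ there is a $b$-universal ReLU network on $\R^D$ with $(2Db)^{O(1)}$ units.
\end{thm}

A $b$-universal network refines every hierarchy of PDs of precision $b$, since it refines each PD in the hierarchy. This includes the subdivisions of \cite{BCAB} for networks with integer parameters.

\begin{cor}\label{cor:sub}
Consider any DN of depth $L_0$ and width $W_0\ge D$ with integer parameters in $[-2^p,2^p]$ and any number of pieces per unit. Let $b=L_0(p+\lceil\log(W_0+1)\rceil)$. Then every region of a $b$-universal network lies in a region of this DN.
\end{cor}

With Theorem~\ref{thm:poly}, the size of the refining network is polylogarithmic in $W_0$.

\section{Conclusions}

Up to refinement, the economy of cell inference observed in \cite{BCAB} extends to every power diagram of bounded precision, and for sufficiently wide networks the necessary and sufficient depth is $\Theta(1+Db/\log W)$. The results concern the information in the code. The map from regions to cells depends on the diagram and need not be efficiently computable. Our networks also use large weights, and the sample tables in Theorem~\ref{thm:main} come from a probabilistic argument. We do not know whether the same law holds at widths polynomial in $D$ and $b$. There, Theorems~\ref{thm:lower} and~\ref{thm:poly} leave a polynomial gap.

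\small
\normalsize

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lattice}: Lattice Points}

Write $\lambda_i=\lambda_i(K)$.

(i) Henk \cite{Henk} proved that $N(K)\le2^{r-1}\prod_i\lfloor2/\lambda_i+1\rfloor$, which is at most $6^n\Pi(K)$. For the lower bound, take independent integer vectors $u_i$ of norm $\lambda_i$. The sums $\sum_i m_iu_i$ with integers $|m_i|\le1/(r\lambda_i)$ are distinct points of $K$. There are at least $\prod_i\max\{1,1/(r\lambda_i)\}\ge n^{-n}\Pi(K)$ of them.

(ii) We have $\lambda_i(K)\ge\lambda_i(B)$. For $0<u\le w$, the ratio $\max(1,\rho u)/\max(1,\rho w)$ is nonincreasing in $\rho$. Apply this to each factor.

(iii) Let $V$ be the span of the $s_i$. Normalize volume and determinants in $V$ so that $V\cap\Z^r$ has covolume $1$. Let $c_i'$ be the determinant of $(s_1,\dots,s_p)$ with $s_i$ replaced by $c$. It is an integer, and Cramer's rule gives $\sum_ic_i's_i=\det(s_1,\dots,s_p)\,c$.

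For nonzero $w_1,\dots,w_p\in V$, the body $K\cap V$ contains the cross-polytope with vertices $\pm w_j/\|w_j\|_K$. Minkowski's second theorem states that the volume of $K\cap V$ times the product of its successive minima is at most $2^p$. These minima are at least $\lambda_1,\dots,\lambda_p$. Hence
\[
\frac{2^p|\det(w_1,\dots,w_p)|}{p!\prod_j\|w_j\|_K}\le{\rm vol}(K\cap V)\le\frac{2^p}{\lambda_1\cdots\lambda_p}.
\]
The bound on $c_i'$ follows because $\|c\|_K\le1$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:function}: Lower Bounds}

Let $M=2^b$ and $g=\lceil D/2\rceil$, so that $2g-1\le D$. For each integer $0\le i<M^{g/2}$, write $i=\sum_{j<g}d_jM^j$ and $i^2=\sum_{j<g}e_jM^j$ in base $M$, and put
\[
f_i(x)=\sum_{j=0}^{g-1}d_jx_{j+1}-e_0-\sum_{j=1}^{g-1}e_jx_{g+j}.
\]
There are $m\ge2^{Db/4}$ such functions, and they define a PD of precision $b$. Consider the line $x(s)$ with $x_{j+1}=2sM^j$ for $0\le j<g$, with $x_{g+j}=M^j$ for $1\le j<g$, and with any remaining coordinate zero. On this line $f_i=2is-i^2=s^2-(s-i)^2$. So $f_i$ is the unique maximum at $x(i)$.

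Let a DN refine this PD. Perturb the line so that each $f_i$ is still the unique maximum on some interval, and so that only finitely many points of the line lie on region boundaries. On an interval where the code of the first $\ell-1$ layers is constant, each unit of layer $\ell$ is a maximum of at most $R$ affine functions of $s$ and has at most $R-1$ breakpoints. After removing finitely many points, the line therefore splits into at most $(1+W(R-1))^L$ intervals of constant code. Each interval lies in one region and hence in one cell. Thus $(1+W(R-1))^L\ge m$, which proves Theorem~\ref{thm:lower}.

For a set $I$ of indices containing $0$, let $F_I=\max_{i\in I}f_i$. Then $F_I(x(i))=i^2$ if $i\in I$, and $F_I(x(i))\le i^2-1$ otherwise. So the functions $F_I$ have pseudodimension at least $m-1$. A ReLU architecture with $U$ units and $w$ parameters has pseudodimension $O(wU)$ \cite{BHLM}. All networks with at most $U$ units embed in one acyclic architecture with $w=O(U(U+D))$. If $U$ units suffice for every $F_I$, then $U^2(U+D)=\Omega(2^{Db/4})$. This proves Proposition~\ref{prop:function}. \qed

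\subsection{Proof of Lemma~\ref{lem:walls}: Walls}

The difference of two affine functions of a PD of precision $b$ is either a nonzero constant or vanishes exactly on a wall. If the interior of a region meets no wall, the maximizing function is the same throughout that interior, so the region lies in a cell. Conversely, every wall separates the two cells of a two-cell PD of precision $b$.

The non-generic points of $H_a$ lie in countably many proper affine subspaces of $H_a$, so the generic points are dense in $H_a$. If the interior of a region meets $H_a$, it contains a generic point. Under the stated condition a pre-activation changes sign at that point, although the code is constant around it. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:tests}: Removing the Tests}

Replace each ReLU by $0$ or the identity, and each test by $0$ or its second input, in all possible ways. The inputs of the tests then range over a finite set $\mathcal F$ of linear forms on $\R^n$. This set does not depend on the gains. Choose $\kappa\ge1$ such that, whenever a form in $\mathcal F$ is a combination of linearly independent forms in $\mathcal F$, the absolute values of the coefficients sum to at most $\kappa$. Put $\Gamma_s=(4\kappa^2)^s$.

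Fix $x$. Let $p_1$ be the least nonzero value of $|f(\bar x)|$ over $f\in\mathcal F$, and let $p_{i+1}$ be the least such value above $\kappa p_i$, for as long as these exist. Let $f_i$ attain $p_i$. The forms $f_i$ are linearly independent, because a form of $\mathcal F$ in the span of the independent forms $f_1,\dots,f_i$ has absolute value at most $\kappa p_i$. So all nonzero values $|f(\bar x)|$ lie in at most $n$ intervals $[p_i,\kappa p_i]$.

The ratios of these values lie in at most $n^2$ intervals of the form $[u,\kappa^2u]$. Each such interval meets at most one of the windows $[1/\Gamma_s,2/\Gamma_s]$. Choose $s\le n^2+1$ whose window contains no ratio.

Now go through the gates of copy $s$ in order. If all earlier ramps have output $0$ or their second input, then the inputs $v,t$ of the next ramp are values of forms in $\mathcal F$. If $t=0$, the ramp outputs $0$. If $t>0$, then either $\Gamma_sv<t$ or $\Gamma_sv>2t$. In the first case the output is $0$ and $v<t$. In the second case the output is $t$ and $v>0$. Both outcomes are allowed, and the strict inequalities persist near $x$. \qed

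\subsection{Proof of Proposition~\ref{prop:round}: Box Reduction}

\paragraph{Parameters.}
Let $\rho$ range over the powers of two in $[2^{-E},2]$. A \emph{range} in $\rho B$ is a set of the form
\[
\{c\in\rho B\cap\Z^r:|\ip{c}{y}|\le\tau\}\quad\text{or}\quad\{c\in\rho B\cap\Z^r:|\ip{c}{y}|\le\tau,\ \ip{c}{\phi}\ne0\},
\]
with arbitrary $y,\phi\in\R^r$ and $\tau\ge0$. Half-spaces cut out at most $(X+1)^{n+1}$ subsets of a set of $X$ points in $\R^n$. Here $X\le(2^{E+2}+1)^n$, and a range is determined by at most four half-spaces. So there is an integer $q=O(n^2E)$ such that the number of triples (box, $\rho$, range) is less than $2^{q-2}$. Let $F=16^nn!$. If $C_0$ is large enough, then
\begin{equation}\label{eq:k}
2^k\ge\max\{2q,\ E,\ (96nF)^{2n}\}.
\end{equation}

\paragraph{The samples.}
For each box $B$ we use lists $P_1,\dots,P_q$, each of $m=q2^k$ points of $B\cap\Z^r$. For each $\rho$ we also use a list $S_\rho$ of $q2^{3k}$ points of $\rho B\cap\Z^r$. We require:
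\begin{enumerate}
\item[(N1)] every $P_g$ meets every range in $B$ that has at least $2^{-k}N(B)$ points;
\item[(N2)] every range in $B$ that has at most $2^{-2k}N(B)$ points is missed by some $P_g$;
\item[(N3)] $S_\rho$ meets every range in $\rho B$ that has at least $2^{-3k}N(\rho B)$ points.
\end{enumerate}
The lists for all boxes come from one table. For each list position, each coordinate $j$ and each possible side $h$, draw an independent uniform integer $\xi_{j,h}\in[-\rho h,\rho h]$, with $\rho=1$ for the lists $P_g$. The sample at that position for the box $B$ is $c=(\xi_{j,h_j})_j$.

For a fixed box the samples are independent and uniform. For a fixed range, (N1) fails with probability at most $qe^{-q}$, (N2) with probability at most $(m2^{-2k})^q\le2^{-q}$, and (N3) with probability at most $e^{-q}$. The sum is at most $4\cdot2^{-q}$. By the union bound, some table satisfies (N1)--(N3) for all boxes, and we hardwire it. Let $S$ be the concatenation of the lists $S_\rho$.

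\paragraph{Step 1: evaluating the samples.}
For every sample $c$, the block computes
\[
\ip{c}{y}=\sum_{j,h}\xi_{j,h}\sel(y_j,1_{\{h_j=h\}}),\qquad v_c=[\ip{c}{y}]_++[-\ip{c}{y}]_+ .
\]
For the analysis, put $K_\tau=\{c\in B:|\ip{c}{y}|\le\tau\}$ and $\tau_0=\max_g\min_{c\in P_g}v_c$. Every $P_g$ meets $K_{\tau_0}$, so (N2) gives
\begin{equation}\label{eq:many}
|K_{\tau_0}\cap\Z^r|>2^{-2k}N(B).
\end{equation}

Suppose that $\tau_0=0$. For every integer vector $c\in K_0$, genericity makes $A^\top c$ a multiple of $a$. Since $A^\top$ is injective, all these $c$ are multiples of $c^*$. The nonzero ones form a range, with $\phi=c^*$. They make up at least half of $K_0\cap\Z^r$, so by (\ref{eq:many}) and (N3) the list $S_1$ contains one of them. This is case (i).

From now on $\tau_0>0$. Some $P_g$ misses $K_{\tau_0/2}$, so (N1) gives
\begin{equation}\label{eq:few}
N(K_{\tau_0/2})<2^{-k}N(B).
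\end{equation}

\paragraph{Step 2: the new scale.}
Using pairwise comparisons as in \cite{SRV}, the block computes
\[
t'=\sum_{g=1}^q\sum_{c\in P_g}\Big[v_c-\sum_{c'\in P_g}[v_c-v_{c'}]_+\Big]_+ .
\]
Each term is at most the minimum of its list, with equality at a minimizer. Hence $\tau_0\le t'\le qm\tau_0$. Also $t'\le32qmn2^Et$, so the bits of the sides can be moved to scale $t'$ by (\ref{eq:sel}).

\paragraph{Step 3: estimating the values.}
Let $J=E+3+\lceil\log(qm)\rceil$. For every sample $c$ and every integer $j\in[-J,J]$, apply a test to $(2^{-j}v_c-t',\,t')$. Outcome $1$ implies $v_c>2^jt'$, and outcome $0$ implies $v_c<2^{j+1}t'$. Let $\hat v_c=2^{j+1}t'$ for the least $j$ with outcome $0$, and let $\hat v_c=\infty$ if there is none. Then $v_c\le\hat v_c$. Since $2^{1-J}t'\le2^{-E}\tau_0$, we also have
\begin{equation}\label{eq:est}
\hat v_c\le\max\{4v_c,\ 2^{-E}\tau_0\}\qquad\text{whenever }v_c\le8t'.
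\end{equation}
Put $\tau=\max_g\min_{c\in P_g}\hat v_c$. By (\ref{eq:est}), $\tau_0\le\tau\le4\tau_0$.

Let $K=K_\tau$ and $\lambda_i=\lambda_i(K)$. The norm of $K$ and our estimate of it are
\[
\|c\|_K=\max\{\|c\|_B,\ |\ip{c}{y}|/\tau\},\qquad\nu(c)=\max\{\|c\|_B,\ \hat v_c/\tau\}.
\]
We always have $\|c\|_K\le\nu(c)$. A nonzero integer vector satisfies $\|c\|_K\ge\|c\|_B\ge2^{-E}$. So (\ref{eq:est}) gives
\begin{equation}\label{eq:nu}
\nu(c)\le4\|c\|_K\qquad\text{for every nonzero sample $c$ with }\|c\|_K\le2 .
\end{equation}

\paragraph{Step 4: the new state.}
Sort the nonzero $c\in S$ with $\nu(c)\le8$ by increasing $\nu$, breaking ties by position. Keep those that are not in the span of their predecessors. Call them $s_1,\dots,s_p$, and put $\nu_i=\nu(s_i)$. The block outputs the scale $t'$ and, for $i\le p$,
\[
y_i'=\ip{s_i}{y},\qquad h_i'=\text{the least power of two that is at least }F/\nu_i .
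\]
We have $|y_i'|\le8\tau\le32t'$, so the $y_i'$ can be selected at scale $t'$ from the signals of Step 1. The $s_i$ are independent integer vectors, so condition (a) holds. Also $h_i'\ge1$, because $F\ge8$.

\paragraph{The samples reveal the successive minima.}
Let $\rho\in[2^{-E},1]$ be a power of two. We claim that
\begin{equation}\label{eq:span}
\rho K\cap\Z^r\subset{\rm span}(S_{2\rho}\cap2\rho K).
\end{equation}
By Lemma~\ref{lem:lattice}(i) and (\ref{eq:many}), we have $\Pi(K)/\Pi(B)\ge(6n)^{-n}2^{-2k}$ and $\Pi(\rho B)\ge12^{-n}N(2\rho B)$. Parts (i) and (ii) of the lemma and (\ref{eq:k}) then give
\[
N(\rho K)\ge n^{-n}\,\Pi(\rho B)\,\frac{\Pi(K)}{\Pi(B)}\ge(72n^2)^{-n}2^{-2k}N(2\rho B)\ge2^{1-3k}N(2\rho B).
\]
If (\ref{eq:span}) fails, there are $s\in\rho K\cap\Z^r$ and a vector $\phi$ orthogonal to $S_{2\rho}\cap2\rho K$ with $\ip{s}{\phi}\ne0$. The set $\{c\in2\rho K\cap\Z^r:\ip{c}{\phi}\ne0\}$ is a range in $2\rho B$. For every $c\in\rho K\cap\Z^r$ it contains $c$ or $c+s$, so it has at least $N(\rho K)/2$ points. By (N3) it meets $S_{2\rho}$, which contradicts the choice of $\phi$. This proves (\ref{eq:span}).

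Since $c^*\in K$, the case $\rho=1$ together with (\ref{eq:nu}) shows that $c^*$ lies in the span of $s_1,\dots,s_p$. In particular $p\ge1$. Moreover,
\begin{equation}\label{eq:minima}
\lambda_i\le\nu_i\le16\lambda_i\qquad(1\le i\le p).
\end{equation}
The lower bound holds because $s_1,\dots,s_i$ are independent and have norm at most $\nu_i$. If $\lambda_i>1$, the upper bound follows from $\nu_i\le8$. Otherwise choose a power of two $\rho\le1$ with $\lambda_i\le\rho<2\lambda_i$; note that $\lambda_i\ge2^{-E}$. By (\ref{eq:span}) and (\ref{eq:nu}), the sorted list contains $i$ independent vectors with $\nu\le8\rho$. Hence $\nu_i\le8\rho\le16\lambda_i$.

\paragraph{The relation survives.}
By Lemma~\ref{lem:lattice}(iii) and (\ref{eq:minima}), a nonzero multiple of $c^*$ equals $\sum_ic_i's_i$ with integers
\[
|c_i'|\le p!\,16^p/\nu_i\le h_i' .
\]
Then $c'\ne0$ and $\ip{c'}{y'}=0$. This is condition (b).

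\paragraph{The box shrinks.}
We have $K\subset8K_{\tau_0/2}$. By Lemma~\ref{lem:lattice}(i) and (\ref{eq:few}),
\[
\Pi(K)\le(8n)^nN(K_{\tau_0/2})\le(48n)^n2^{-k}\Pi(B).
\]
Since $h_i'\le2F/\lambda_i$, inequality (\ref{eq:k}) gives
\[
\Pi(B')=\prod_{i\le p}h_i'\le(2F)^n\Pi(K)\le(96nF)^n2^{-k}\Pi(B)\le2^{-k/2}\Pi(B).
\]
It remains to keep each side at most $2^E$. We apply the block only along the sequence that starts from the initial state. There $\Pi(B)\le2^E$, and we include this inequality in the meaning of ``state''. It is inherited by $B'$, and since all $h_i'\ge1$, it implies $h_i'\le2^E$.

\paragraph{Depth and size.}
By (\ref{eq:k}) there are $2^{O(k)}$ samples and tests. All operations on real signals have constant depth and size $2^{O(k)}$. It remains to compute, from the sides and the test outcomes, the bits that indicate the positions of the $s_i$ and the values of the $h_i'$.

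We use the fact that the sum and the product of $Z$ integers of $Z$ bits each, as well as comparisons, have threshold circuits of constant depth and size $Z^{O(1)}$ \cite{HAB}. The samples are read from the table. The number $\tau/t'$ is a power of two found by pairwise comparisons. The finite $\nu(c)$ are dyadic rationals, and they are sorted by pairwise comparisons.

For $c$ in the sorted list, let $G_c=\sum c'c'^\top$, summed over its predecessors $c'$. The rank of $G_c$ is the dimension of their span. So $c$ is $s_i$ exactly when $G_c$ has rank $i-1$ and $G_c+cc^\top$ has rank $i$. A rank is determined by at most $4^n$ minors, each a sum of at most $n!$ products, and $4^nn!\le2^k$. Finally, $h_i'$ is found by comparing $h\nu_i$ with $F$ for all possible sides $h$. This is a constant number of stages, each of constant depth and size $2^{O(k)}$, and we evaluate them at scale $t'$. \qed

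\subsection{Proof of Theorem~\ref{thm:main}: Depth--Width Law}

Compute the initial state and apply $\lfloor2E/k\rfloor+1$ blocks from Proposition~\ref{prop:round} in sequence. Place the $n^2+1$ copies of this test circuit from Lemma~\ref{lem:tests} side by side. Carry signals between layers by $v=[v]_+-[-v]_+$, and supply the last coordinate of $\bar x$ by a bias. Only the state passes from one block to the next. We obtain a ReLU network of depth $O(1+E/k)$ and width at most $2^{C_1k}$, where $C_1$ is an absolute constant.

Take $k=\lfloor(\log W)/C_1\rfloor$. If $C$ is large enough, this $k$ meets the hypothesis of Proposition~\ref{prop:round}. Since $E\le4Db$, the depth is $O(1+Db/\log W)$.

Let $x$ be a generic point of a wall $H_a$, and consider the copy given by Lemma~\ref{lem:tests}. The quantity $\Pi(B)$ starts at $2^E$ and is at least $1$ in every state. So case (ii) occurs at most $2E/k$ times in a row, and some block reaches case (i). Consider the first such block. Its input scale and all earlier scales are positive at $x$. By $(\ast)$, it has a pre-activation that equals $\ip{A^\top c}{\bar x}$ near $x$. The integer vector $A^\top c$ is nonzero and orthogonal to $\bar x$ at $x$, so it is a nonzero multiple of $a$. Lemma~\ref{lem:walls} shows that the network is $b$-universal. \qed

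\subsection{Proof of Theorem~\ref{thm:poly}: Polynomial Size}

Put $G=n2^{b+1}$, $H=2^nG$ and $p=\lceil\log(2n^2H^{n+1})\rceil$. Lengths in this proof are Euclidean. We use the following observation. If $a_1,\dots,a_r$ are independent integer vectors of length at most $H$, and $\sum_jc_ja_j$ has length at most $H$, then
\begin{equation}\label{eq:cramer}
|c_j|\le H^n .
\end{equation}
Indeed, $|c_j|$ is a ratio of two $r$-dimensional volumes, with numerator at most $H^r$ and denominator at least $1$.

Fix a generic $x\in H_a$. The circuit maintains independent integer vectors $a_1,\dots,a_r$ of length at most $H$ whose integer span contains $a$. It stores them as bits, along with the real signals $y_j=\ip{a_j}{\bar x}$, padded by zeros. Initially the $a_j$ are the standard basis.

A round begins by computing the scale $t=\|y\|_1$. If $r=1$, this feeds a nonzero multiple of $\ip{a}{\bar x}$ to a ReLU, as required. If $r\ge2$, genericity gives $t>0$. We move the stored bits to scale $t$ and reduce $r$ as follows.

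\paragraph{Digits.}
Start from $u_0=y_j+t\in[0,2t]$. For $i=0,\dots,2p+1$, let $\delta_i$ be the outcome of a test on $(2^{2p+1}(u_i-2^{-i}t),\,t)$, and put $u_{i+1}=u_i-2^{-i}\delta_it$. By induction, $0\le u_i\le(2^{1-i}+2^{-2p-1})t$. So the dyadic rational $w_j=2^p(\sum_i2^{-i}\delta_i-1)$ satisfies $|w_j-2^py_j/t|\le2^{-p}$.

\paragraph{Reduction.}
The algorithm of \cite{LLL} computes in polynomial time a basis $g_1,\dots,g_r$ of the lattice generated by the vectors $(a_j,w_j)$. Its Gram--Schmidt vectors satisfy $|g_j|\le2^{(i-1)/2}|g_i^*|$ for $j\le i$.

Write $a=\sum_jc_ja_j$. Since $\sum_jc_jy_j=0$, inequality (\ref{eq:cramer}) gives $|\sum_jc_jw_j|\le nH^n2^{-p}\le1$. So the lattice vector $(a,\sum_jc_jw_j)$ has length at most $G$. A lattice vector whose last nonzero coefficient in the basis $g$ has index $i$ has length at least $|g_i^*|$. Hence there is a largest index $r'$ with $|g_{r'}^*|\le G$, and our vector is an integer combination of $g_1,\dots,g_{r'}$. These basis vectors have length at most $H$. Their projections to the first $n$ coordinates are the new vectors $a_1',\dots,a_{r'}'$.

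Suppose that $r'=r$. Applying (\ref{eq:cramer}) to the $a_i'$ shows that each $(a_j,w_j)$ is a combination of the $g_i$ with coefficients at most $H^n$ in absolute value. Then $|w_j|\le nH^{n+1}$ for all $j$. But some $|y_j|\ge t/n$, and for this $j$ we have $|w_j|\ge2^p/n-1>nH^{n+1}$. Therefore $r'<r$.

\paragraph{Update.}
We have $a_i'=\sum_jU_{ij}a_j$ with integers $|U_{ij}|\le H^n$. A Boolean circuit of polynomial size, evaluated at scale $t$, outputs the $a_i'$ and the binary digits of the positive and negative parts of $U$. Selecting $y_j$ by these digits and summing with powers of two gives $y'=Uy$. The next scale is at most $n^2H^nt$, so the bits can be moved to it.

After at most $n-1$ reductions we have $r=1$. So $n$ rounds, each of size $(2Db)^{O(1)}$, suffice. Lemma~\ref{lem:tests}, $(\ast)$ and Lemma~\ref{lem:walls} complete the proof as for Theorem~\ref{thm:main}. \qed

\subsection{Proofs of Corollaries~\ref{cor:width} and~\ref{cor:sub}}

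For Corollary~\ref{cor:width}, Theorem~\ref{thm:lower} gives $W+1\ge2^{Db/(4L)}$. If $L\ge2C$, apply Theorem~\ref{thm:main} with $W=\lceil2^{2CDb/L}\rceil$, which exceeds the threshold for large $b$. The depth is at most $C+L/2\le L$. If $L<2C$, use one layer with a unit for each wall. Its width is at most $(2^{b+2}+1)^{D+1}=2^{O(Db/L)}$.

For Corollary~\ref{cor:sub}, let $\omega$ be the interior of a region of the universal network. Suppose that the code of the first $\ell-1$ layers of the given DN is constant on $\omega$. Then the pieces of each unit of layer $\ell$ are affine on $\omega$, with integer coefficients of absolute value at most $(2^p(W_0+1))^\ell\le2^b$. By Lemma~\ref{lem:walls}, the difference of two pieces is either identically zero or has constant sign on $\omega$. So the code of layer $\ell$ is constant on $\omega$ as well, and the claim follows by induction. \qed

\end{document}
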